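# Learning $\mathcal{EL}$ Terminologies in Polynomial Time by Inventing Concept Names

Claude

*Autonomous unpublished manuscript*

#### Abstract

Konev, Lutz, Ozaki, and Wolter proved that acyclic $\mathcal{EL}$ terminologies cannot be learned in polynomial time from entailment and equivalence queries. Their learner must state every hypothesis in the signature of the target. We let the learner invent concept names and obtain three results. (1) All $\mathcal{EL}$ terminologies, with cycles and role inclusions, can then be learned in deterministic polynomial time, even if part of their signature is hidden. They are therefore also PAC learnable with entailment queries. (2) If the signature is known, the invented names can be removed at the end. The output is a terminology that is logically equivalent to the target, and acyclic if the target is. (3) Under standard cryptographic assumptions, a single general concept inclusion makes acyclic terminologies unlearnable with any efficiently evaluable hypotheses, and so do inverse roles. The known lower bound for terminologies is thus due to the hypothesis language alone, and a computational barrier begins one axiom later.

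---

An ontology is usually written by an engineer who knows the logic, from answers given by an expert who knows the domain. Konev, Lutz, Ozaki, and Wolter (2014; 2018) formalized this dialogue for description logics (DLs) in the exact learning model of Angluin (1988). They obtained polynomial upper bounds when nested concepts are confined to one side of the inclusions, and a superpolynomial lower bound for $\mathcal{EL}$. The lower bound is discouraging because it holds for acyclic *terminologies*, that is, for lists of definitions $A\equiv C$ and $A\sqsubseteq C$. Terminologies are the classical form of a DL ontology and make up the bulk of SNOMED CT. They appeared to be beyond efficient learning.

We show that they are not. The lower bound requires every intermediate hypothesis to use only the target's vocabulary. An engineer is under no such obligation. On noticing that several concepts have something in common, she can name it before she knows what it is. We grant the learner this freedom. Given a signature $\Sigma$, it may ask two kinds of questions about the target TBox $\mathcal T$.

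- *Entailment queries.* The learner presents a $\Sigma$-inclusion and is told whether it follows from $\mathcal T$.
- *Equivalence queries.* The learner presents a TBox $\mathcal H$, which may contain *auxiliary* concept names outside $\Sigma$. The answer is 'yes' if $\mathcal H$ and $\mathcal T$ entail the same $\Sigma$-inclusions. Otherwise the oracle returns any $\Sigma$-inclusion entailed by exactly one of them.

When $\mathcal H$ and $\mathcal T$ use only symbols from $\Sigma$, this is the protocol of Konev et al. We also keep their notion of efficiency. At every moment, the time used must be polynomial in $|\mathcal T|$, $|\Sigma|$, and the size of the largest counterexample received so far.

Our main result is that every terminology in $\mathcal{ELH}$, the extension of $\mathcal{EL}$ with role inclusions, can be learned in polynomial time (Theorem 9). There is no restriction on depth, branching, cycles, or counterexamples. The target may even use concept and role names outside $\Sigma$, which the learner never sees. If it does not, we recover an ordinary terminology that is logically equivalent to the target (Theorem 13). In particular, the TBoxes used for the lower bound can be identified exactly, in their own signature, in polynomial time.

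The algorithm does not search for the target's axioms. A terminology has a small model that witnesses both the consequences $A\sqsubseteq C$ and the *non*-consequences $C\sqsubseteq A$. Entailment queries let the learner explore this model, and conjunction lets it determine all properties of a single element at once. For each kind of element found, the learner invents two names, one for each direction of a definition.

We then show that two immediate extensions are impossible, whatever the form of the hypotheses, provided they can be evaluated efficiently. Adding one concept inclusion to an acyclic terminology destroys learnability if one-way functions exist (Theorem 16). Adding inverse roles does so if there are pseudorandom functions in $\mathrm{NC}^1$ (Theorem 17). The upper bounds come first and the lower bounds last. Proofs omitted from the main text are in the appendix.

**Related Work.** To our knowledge, no polynomial time algorithm was known for learning acyclic $\mathcal{EL}$ terminologies from entailments, in either the exact or the PAC model; see Ozaki (2020) for a survey. The algorithm of Duarte, Konev, and Ozaki (2018) is exponential in the worst case. Ozaki, Persia, and Mazzullo (2020) achieve polynomial time by requiring agreement with the target only over one fixed ABox. Funk, Jung, and Lutz (2021) learn concepts under a known ontology, and Funk, Hosemann, and Lutz (2026) characterize ontologies by finitely many interpretations. That a richer hypothesis language can help goes back to Pitt and Valiant (1988). Predicate invention is an old theme of inductive logic programming (Muggleton and Buntine 1988).

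Several ingredients are borrowed. Lemma 2 is essentially due to Konev et al. (2012), and the second half of the model in Lemma 3 is a variant of an ABox they use to compute logical differences. Representing a theory by characteristic models comes from Kautz, Kearns, and Selman (1995), and learning such models from Khardon and Roth (1997). Identifying elements that satisfy the same tests is filtration from modal logic. Using all parts of a counterexample as tests follows automata learning (Angluin 1987; Maler and Pnueli 1995). Our saturation step extends the concept saturation of Konev et al. (2014) to compound concepts. The lower bounds combine their device of hiding a marked path in a full tree with the strategy of Angluin and Kharitonov (1995) of making queries useless by cryptographic means.

## Preliminaries

$\mathcal{EL}$ *concepts* are built from concept names and $\top$ using $C\sqcap D$ and $\exists r.C$, with $r$ a role name. $\mathcal{ELI}$ also allows $\exists r^-.C$. We view concepts as labelled trees. The *conjuncts* of a concept are the concept names and existential restrictions at its top level. The empty conjunction is $\top$.

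An $\mathcal{ELH}$ *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ between $\mathcal{EL}$ concepts and role inclusions (RIs) $r\sqsubseteq s$ between role names. The semantics is the usual first-order one, and $|\cdot|$ denotes length. Entailment is decidable in polynomial time (Baader, Brandt, and Lutz 2005). We write $r\sqsubseteq_{\mathcal T}s$ for $\mathcal T\models r\sqsubseteq s$. This relation is the reflexive transitive closure of the RIs in $\mathcal T$.

Let $\mathsf{sub}(\mathcal T)$ consist of $\top$, the concept names in $\Sigma$, and all subconcepts in $\mathcal T$. The *canonical model* $\mathcal I_{\mathcal T}$ has an element $c_G$ for each $G\in\mathsf{sub}(\mathcal T)$. This element belongs to a concept name $A$ iff $\mathcal T\models G\sqsubseteq A$, and it has an $r$-edge to $c_{G'}$ iff $\mathcal T\models G\sqsubseteq\exists r.G'$. The following is standard.

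**Lemma 1** *For every $\mathcal{ELH}$ TBox $\mathcal T$, $\mathcal I_{\mathcal T}$ is a model of $\mathcal T$, and $c_G$ satisfies a concept $D$ iff $\mathcal T\models G\sqsubseteq D$.*

A *terminology* consists of RIs and of axioms $A\equiv G$ and $A\sqsubseteq G$, at most one for each concept name $A$. It is *acyclic* if no name refers to itself through a chain of axioms. A name is *defined* if it has an axiom $A\equiv G$, and *primitive* otherwise.

Draw an arrow from each defined name to the defined names among the conjuncts of its definition. We may assume that this graph has no cycles. Indeed, suppose a strongly connected component $\{A_1,\dots,A_k\}$ contains a cycle. Its names are then equivalent. Replace their definitions by $A_i\equiv A_1$ for $i>1$ and $A_1\sqsubseteq G$, where $G$ collects all conjuncts of these definitions other than $A_1,\dots,A_k$. Doing so for each such component yields a logically equivalent terminology of linear size. Cycles through existential restrictions or primitive names remain allowed.

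An *atom* is a primitive name or an existential restriction. Start with the conjuncts of $C$ and repeatedly replace defined names by the conjuncts of their definitions. This ends with a set $\mathsf{at}(C)$ of atoms whose conjunction is equivalent to $C$ under $\mathcal T$.

**Lemma 2** *Let $\mathcal T$ be a terminology and $F$ an atom.*

*(a) For $k\ge0$, $\mathcal T\models C_1\sqcap\dots\sqcap C_k\sqsubseteq F$ iff $\mathcal T\models C_i\sqsubseteq F$ for some $i$.*

*(b) $\mathcal T\models\exists s.C\sqsubseteq F$ iff $F$ has the form $\exists r.D$ with $s\sqsubseteq_{\mathcal T}r$ and $\mathcal T\models C\sqsubseteq D$.*

## Learning $\mathcal{ELH}$ Terminologies in Polynomial Time

Fix a target terminology $\mathcal T$, whose signature need not be contained in $\Sigma$. We begin with the model that the learner explores.

**Lemma 3** *There is a model $\mathcal U$ of $\mathcal T$ with at most $2|\mathsf{sub}(\mathcal T)|+1$ elements, including an element $c_A$ for each concept name $A\in\Sigma$, such that for all concepts $C$:*

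1. *$\mathcal T\models A\sqsubseteq C$ iff $c_A\in C^{\mathcal U}$;*
2. *$\mathcal T\models C\sqsubseteq A$ iff $C^{\mathcal U}\subseteq A^{\mathcal U}$.*

*Proof.* Let $\mathcal U$ be the disjoint union of $\mathcal I_{\mathcal T}$, which gives Point 1, and the following interpretation. It has an element $u_*$ that belongs to all concept names and has a loop for every role name. It also has an element $u_F$ for each atom $F\in\mathsf{sub}(\mathcal T)$, which belongs to a concept name $B$ iff $\mathcal T\not\models B\sqsubseteq F$. For a role name $s$, the $s$-successors of $u_F$ are as follows.

- If $F$ is a primitive name, the only one is $u_*$.
- If $F=\exists r.G$, they are the $u_{F'}$ with $F'\in\mathsf{at}(G)$, together with $u_*$ if $s\not\sqsubseteq_{\mathcal T}r$.

We claim that for every concept $C$,
$$u_F\in C^{\mathcal U}\quad\text{iff}\quad\mathcal T\not\models C\sqsubseteq F.\tag{1}$$
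The proof is by induction on $C$. For names, (1) holds by definition. For $\top$ and conjunctions it follows from Lemma 2(a). Let $C=\exists s.C'$. Unless $F=\exists r.G$ with $s\sqsubseteq_{\mathcal T}r$, both sides are true, the left because of $u_*$ and the right by Lemma 2(b). In the remaining case, $\mathcal T\not\models C\sqsubseteq F$ iff $\mathcal T\not\models C'\sqsubseteq G$, iff $\mathcal T\not\models C'\sqsubseteq F'$ for some $F'\in\mathsf{at}(G)$. By induction, this says that an $s$-successor of $u_F$ satisfies $C'$.

If $C\sqsubseteq D\in\mathcal T$ and $\mathcal T\not\models C\sqsubseteq F$, then $\mathcal T\not\models D\sqsubseteq F$. So all CIs of $\mathcal T$ hold at $u_F$ by (1), and they hold trivially at $u_*$. The RIs hold because $s\sqsubseteq_{\mathcal T}s'$ and $s\not\sqsubseteq_{\mathcal T}r$ imply $s'\not\sqsubseteq_{\mathcal T}r$. Thus $\mathcal U\models\mathcal T$.

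Finally, if $\mathcal T\not\models C\sqsubseteq A$, then $\mathcal T\not\models C\sqsubseteq F$ for some $F\in\mathsf{at}(A)$. By (1), $u_F\in C^{\mathcal U}\setminus A^{\mathcal U}$. ∎

Let $n=|\Delta^{\mathcal U}|$, so that $n=O(|\mathcal T|+|\Sigma|)$. Each concept name $A\in\Sigma$ has two *probes*,
$$P_A^+=\{c_A\}\qquad\text{and}\qquad P_A^-=\Delta^{\mathcal U}\setminus A^{\mathcal U}.$$
A concept $C$ *meets* a probe $P$ if $C^{\mathcal U}\cap P\ne\emptyset$. The learner does not know $\mathcal U$. By Lemma 3, however, one entailment query decides whether a $\Sigma$-concept meets a probe.

The learner maintains a finite set $E$ of $\Sigma$-concepts, called *tests*. It is closed under subconcepts and contains $\top$ and the concept names in $\Sigma$. The *type* of $d\in\Delta^{\mathcal U}$ is $\mathsf{tp}_E(d)=\{C\in E\mid d\in C^{\mathcal U}\}$.

The learner also maintains a forest $W$. Each tree is assigned to a probe, each edge carries a role name from $\Sigma$, and each node $v$ has a label $\ell(v)\subseteq E$. A *match* is a map $h$ from the nodes to $\Delta^{\mathcal U}$ that sends roots into their probes, sends $r$-edges to $r$-edges, and satisfies $\ell(v)\subseteq\mathsf{tp}_E(h(v))$ for all $v$. Reading labels as conjunctions turns each tree into a concept, and $W$ has a match iff each of these concepts meets its probe. So the learner can decide whether a match exists.

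Call $W$ *saturated* if it has a match, but has none after any further test is added to any label. The key property of a saturated forest is that
$$\ell(v)=\mathsf{tp}_E(h(v))\quad\text{for every match $h$ and every node $v$.}\tag{2}$$
Otherwise a missing test could be added while keeping $h$ as a match. Thus each label is the exact type of an element of $\mathcal U$, although the learner cannot tell which element.

A saturated forest is *complete* if the following hold.

- **(W1)** If $C\in E$ meets a probe $P$, then some root for $P$ has $C$ in its label.
- **(W2)** If $\exists r.C\in\ell(v)$, then there is an $r$-edge $(v',w)$ with $\ell(v')=\ell(v)$ and $C\in\ell(w)$.

It is *irredundant* if no two roots for the same probe have the same label, and no two edges agree in source label, role, and target label.

**Algorithm 1** Learning $\mathcal{ELH}$ terminologies

```
1  Find all Σ-RIs entailed by T                      (entailment queries)
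2  E := {⊤} ∪ {concept names in Σ};  W := empty forest
3  loop
4      Extend W to a complete forest for E           (entailment queries)
5      Construct the hypothesis H from W
6      if the equivalence query H is answered 'yes' then return H
7      Let C ⊑ D be the counterexample, positive or negative
8      Add all subconcepts of C and D to E
9  end loop
```

The first lemma implements Line 4. Put $b=|\Sigma|(n^2+2n)$.

**Lemma 4** *Let $W$ be saturated and irredundant for $E_0\subseteq E$. Then $W$ can be extended to a complete irredundant forest for $E$ with at most $b$ nodes, in time polynomial in $b$ and the total size of $E$.*

*Proof.* To *saturate*, go once through all pairs of a node and a test, and add the test whenever a match still exists. One pass suffices, since an impossible addition stays impossible when labels grow.

First saturate $W$ for $E$. A match of the result is a match of the old forest. By (2), intersecting the new label of a node with $E_0$ gives its old label. So distinct labels stay distinct, and $W$ stays irredundant.

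Now repair violations one at a time. For (W1), add a root for $P$ with label $\{C\}$. For (W2), give $v$ a new $r$-child with label $\{C\}$. In both cases every old match extends to the new node. Saturate again. By (2), only the label of the new node can change. That label contains $C$, and the condition was violated before, so the new root or edge does not duplicate an old one.

By (2) and irredundancy, a match is injective on the roots of each probe, and it maps distinct $r$-edges to distinct $r$-edges of $\mathcal U$. Hence there are never more than $2|\Sigma|n$ roots and $|\Sigma|n^2$ edges. Each repair adds a node, so there are at most $b$ repairs. ∎

We turn to Line 5. Let $\mathcal X$ be the set of labels in $W$. By (2), $|\mathcal X|\le n$. For $C\in E$ put
$$\mathsf{cl}(C)=\{D\in E\mid\mathcal T\models C\sqsubseteq D\}.$$
The probe $P_A^+$ has exactly one root, and its label is $X_A:=\mathsf{cl}(A)$. For $K\subseteq E$ and a role name $r\in\Sigma$, let
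$$\mathsf{succ}_r(K)=\{\ell(w)\mid (v,w)\text{ is an $s$-edge of }W,\ s\sqsubseteq_{\mathcal T}r,\ \ell(v)\subseteq K\}.$$
For every test $\exists r.C$ we have:

- **(S1)** If $\exists r.C\in X\in\mathcal X$, then some $Y\in\mathsf{succ}_r(X)$ contains $C$.
- **(S2)** If some $Y\in\mathsf{succ}_r(K)$ contains $C$, then $\exists r.C\in K$.

Here (S1) follows from (W2). For (S2), a match sends the edge $(v,w)$ to an $r$-edge of $\mathcal U$, so $\exists r.C\in\ell(v)\subseteq K$ by (2).

The learner invents two concept names $Z_X$ and $N_X$ for each $X\in\mathcal X$. They stand for "satisfies all tests in $X$" and "satisfies some test outside $X$". The hypothesis $\mathcal H$ consists of the RIs from Line 1 and the following axioms, for all $X\in\mathcal X$, concept names $A\in\Sigma$, and role names $r\in\Sigma$:
$$
\begin{aligned}
&\text{(H1)}\quad A\sqsubseteq Z_{X_A},\\
&\text{(H2)}\quad Z_X\sqsubseteq A\ \text{ if }A\in X,\qquad Z_X\sqsubseteq\exists r.Z_Y\ \text{ if }Y\in\mathsf{succ}_r(X),\\
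&\text{(H3)}\quad A\equiv\textstyle\mathop{\sqcap}_{Y\in\mathcal X,\,A\notin Y}N_Y,\\
&\text{(H4)}\quad \exists r.\big(\textstyle\mathop{\sqcap}_{Y\in\mathsf{succ}_r(X)}N_Y\big)\sqsubseteq N_X.
\end{aligned}
$$
The size of $\mathcal H$ is polynomial in $n$ and $|\Sigma|$, however large $E$ is. Nevertheless, the next two lemmas show that $\mathcal H$ is correct on all inclusions between tests.

**Lemma 5** *If $C,D\in E$ and $\mathcal T\models C\sqsubseteq D$, then $\mathcal H\models C\sqsubseteq D$.*

*Proof.* We first show, for $X\in\mathcal X$ and $C\in E$, that
$$C\in X\ \Rightarrow\ \mathcal H\models Z_X\sqsubseteq C,\qquad C\notin X\ \Rightarrow\ \mathcal H\models C\sqsubseteq N_X.\tag{3}$$
We use induction on $C$. For names, apply (H2) and (H3). The cases of $\top$ and conjunction are immediate because $X$ is a type. Let $C=\exists r.C'$. If $C\in X$, apply (S1), (H2), and the induction hypothesis. If $C\notin X$, then no $Y\in\mathsf{succ}_r(X)$ contains $C'$, by (S2). So $\mathcal H\models C'\sqsubseteq N_Y$ for all these $Y$, and (H4) applies.

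Now let $\mathcal T\models C\sqsubseteq D$. If $C$ is a name $A$, then $D\in X_A$, and we conclude by (H1) and (3). If $D$ is a name $A$, then every label that omits $A$ omits $C$, since labels are types in a model of $\mathcal T$. We conclude by (3) and (H3).

The general case is by induction on $D$, and only $D=\exists r.D'$ remains to be considered. By Lemma 2(a), some conjunct of $C$ entails $D$ under $\mathcal T$. If it is a name, we are done. Otherwise, by Lemma 2(b), it is $\exists s.C'$ with $s\sqsubseteq_{\mathcal T}r$ and $\mathcal T\models C'\sqsubseteq D'$. Then $\mathcal H$ contains $s\sqsubseteq r$, and it entails $C'\sqsubseteq D'$ by induction. ∎

For the converse we must exclude unintended interactions between the two families of invented names. We do so with a single model.

**Lemma 6** *If $C,D\in E$ and $\mathcal H\models C\sqsubseteq D$, then $\mathcal T\models C\sqsubseteq D$.*

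*Proof.* Define an interpretation $\mathcal J$ with domain $\mathcal X\cup\{\mathsf{cl}(G)\mid G\in E\}$. Every element $K$ is *closed*: it contains each test that follows from its members under $\mathcal T$. Put
$$A^{\mathcal J}=\{K\mid A\in K\},\qquad Z_X^{\mathcal J}=\{K\mid X\subseteq K\},\qquad N_X^{\mathcal J}=\{K\mid K\not\subseteq X\}.$$
The $r$-successors of $K$ are the members of
$$\mathsf{succ}_r(K)\ \cup\ \{\mathsf{cl}(G)\mid\exists s.G\in K,\ s\sqsubseteq_{\mathcal T}r\}.$$

We claim that $K$ satisfies a test iff it contains that test. For names, $\top$, and conjunctions this follows from the definition and closedness. If $\exists r.G\in K$, then $\mathsf{cl}(G)$ is an $r$-successor containing $G$. Conversely, suppose an $r$-successor $K'$ contains $G$. If $K'\in\mathsf{succ}_r(K)$, then $\exists r.G\in K$ by (S2). Otherwise $K'=\mathsf{cl}(G')$ with $\exists s.G'\in K$ and $s\sqsubseteq_{\mathcal T}r$. Then $\mathcal T\models\exists s.G'\sqsubseteq\exists r.G$, and closedness applies. The claim follows by induction.

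Next, $\mathcal J\models\mathcal H$. The RIs hold by construction.

*(H1).* If $A\in K$, then $X_A=\mathsf{cl}(A)\subseteq K$.

*(H2).* If $X\subseteq K$, then $K$ contains the names in $X$, and $\mathsf{succ}_r(X)\subseteq\mathsf{succ}_r(K)$. Moreover $Y\in Z_Y^{\mathcal J}$.

*(H3).* If $A\in K$ and $A\notin Y$, then $K\not\subseteq Y$. If $A\notin K$, we need a label $Y\supseteq K$ that omits $A$. For $K\in\mathcal X$, take $Y=K$. For $K=\mathsf{cl}(G)$ we have $\mathcal T\not\models G\sqsubseteq A$, so $G$ meets $P_A^-$. By (W1), a root for $P_A^-$ has a label $Y$ containing $G$. This label omits $A$, and it includes $K$ because it is closed.

*(H4).* Suppose $K\notin N_X^{\mathcal J}$, that is, $K\subseteq X$. We must show that every $r$-successor $K'$ of $K$ is included in some $Y\in\mathsf{succ}_r(X)$. If $K'\in\mathsf{succ}_r(K)$, take $Y=K'$. Otherwise $K'=\mathsf{cl}(G)$ with $\exists s.G\in K\subseteq X$ and $s\sqsubseteq_{\mathcal T}r$. By (S1), some $Y\in\mathsf{succ}_s(X)\subseteq\mathsf{succ}_r(X)$ contains $G$ and hence includes $K'$.

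The element $\mathsf{cl}(C)$ satisfies $C$. If $\mathcal H\models C\sqsubseteq D$, it also satisfies $D$, so $D\in\mathsf{cl}(C)$. ∎

**Example 7** Let
$$\mathcal T=\{A\equiv V_1\sqcap\dots\sqcap V_k\}\cup\{A_i\sqsubseteq V_i,\ B_i\sqsubseteq V_i\mid 1\le i\le k\},$$
and let $\Sigma$ omit the $V_i$. This is the pattern behind the lower bound of Konev et al., where each $V_i$ is a path that the learner cannot guess. Their oracle relies on the $2^k$ consequences $C_1\sqcap\dots\sqcap C_k\sqsubseteq A$ with $C_i\in\{A_i,B_i\}$.

Our first hypothesis already entails all of them by (H3), since a label that omits $A$ omits both $A_i$ and $B_i$ for some $i$. It may also entail the false CI $A_2\sqcap\dots\sqcap A_k\sqsubseteq A$. If the oracle returns this CI, then $P_A^-$ receives a root whose label $X$ contains all names in $\Sigma$ except $A$, $A_1$, and $B_1$. The invented name $N_X$ follows from both $A_1$ and $B_1$ and is required for $A$. It plays the part of $V_1$.

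Line 7 never receives an RI, because $\mathcal H$ and $\mathcal T$ entail the same $\Sigma$-RIs. We now bound the number of rounds.

**Lemma 8** *Algorithm 1 receives at most $b+n^2$ counterexamples.*

*Proof.* After each execution of Line 4, consider the number of nodes of $W$ and the set
$$\{(d,e)\in\Delta^{\mathcal U}\times\Delta^{\mathcal U}\mid\mathsf{tp}_E(d)\not\subseteq\mathsf{tp}_E(e)\}.$$
Neither ever shrinks. The number is at most $b$, and the set has at most $n^2$ members. We show that each counterexample makes one of them grow.

Suppose neither does. Then the old and new forests have the same nodes and edges, and a match of the new forest is a match of the old one. By (2), and since the displayed set is unchanged, an inclusion $\ell(v)\subseteq\ell(w)$ holds for the new labels iff it holds for the old ones. The concept names in each label are unchanged too. These data determine $\mathcal H$ up to a renaming of auxiliary names. So the old and new hypotheses entail the same $\Sigma$-CIs. But the old one is wrong on the counterexample, and the new one is right on it by Lemmas 5 and 6. ∎

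If the counterexamples so far have size at most $m$, then $E$ has total size polynomial in $m$, $n$, and $|\Sigma|$ by Lemma 8. Together with Lemma 4, this proves our main result.

**Theorem 9** *$\mathcal{ELH}$ terminologies are learnable in deterministic polynomial time from entailment queries and equivalence queries with auxiliary concept names. This holds whether or not $\Sigma$ contains the signature of the target. Each hypothesis has $O(|\mathcal T|+|\Sigma|)$ auxiliary names. The number of equivalence queries and their size are polynomial in $|\mathcal T|+|\Sigma|$ alone.*

In the PAC model, equivalence queries are replaced by classified inclusions drawn from an unknown distribution. The learner must reach error at most $\varepsilon$ with probability at least $1-\delta$. Angluin (1988) showed that a polynomial time exact learner yields a polynomial time PAC learner, with the same membership queries, whenever hypotheses can be evaluated in polynomial time. Our hypotheses are $\mathcal{ELH}$ TBoxes, so this applies.

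**Corollary 10** *$\mathcal{ELH}$ terminologies are PAC learnable in polynomial time with entailment queries, using $\mathcal{ELH}$ TBoxes with auxiliary names as hypotheses.*

## Recovering a Terminology in Polynomial Time

Assume now that $\Sigma$ contains the signature of $\mathcal T$, and let $\mathcal H$ be the final hypothesis. We extract an ordinary terminology from its canonical model $\mathcal I_{\mathcal H}$. All concepts and edges in this section are over $\Sigma$.

For elements of $\mathcal I_{\mathcal H}$ or $\mathcal I_{\mathcal T}$, write $d\preceq e$ if every concept true at $d$ is true at $e$. On finite interpretations this is the simulation preorder (Lutz and Wolter 2010). In particular, it is computable in polynomial time, and if $d\preceq e$, then every $r$-successor of $d$ is $\preceq$ some $r$-successor of $e$. Elements related in both directions are *equivalent*. By Lemma 1, the elements $c_A$ of the two models are equivalent for each $A\in\Sigma$.

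An *edge of $d$* is a pair $(r,e)$ with $e$ an $r$-successor of $d$. Put $(r,e)\preceq(s,e')$ if $s\sqsubseteq_{\mathcal T}r$ and $e\preceq e'$. An edge is *inherited from* a name $B$ if it is $\preceq$ some edge of $c_B$. For a set $\mathcal N$ of names true at $d$, define
$$\mathsf{con}(d,\mathcal N)=\textstyle\mathop{\sqcap}_{B\in\mathcal N}B\ \sqcap\ \mathop{\sqcap}_{(r,e)}\exists r.\mathsf{con}(e).$$
Here $(r,e)$ ranges over the $\preceq$-maximal edges of $d$ that are not inherited from any $B\in\mathcal N$, taking one from each equivalence class. The concept $\mathsf{con}(e)$ is $\mathsf{con}(e,\mathcal N')$, where $\mathcal N'$ contains all names true at $e$.

Call a name $B$ a *strict subsumer* of $A$ if $\mathcal T\models A\sqsubseteq B$ and $\mathcal T\not\models B\sqsubseteq A$. Let $C_A=\mathsf{con}(c_A,\mathcal N_A)$, computed in $\mathcal I_{\mathcal H}$, where $\mathcal N_A$ is the set of strict subsumers of $A$.

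**Lemma 11** *The recursion terminates, and $C_A$ can be computed in polynomial time.*

*Proof.* Equivalent elements satisfy the same names and have the same maximal edges up to equivalence. The recursion therefore has the same shape in both models, and we may bound it in $\mathcal I_{\mathcal T}$.

Let $(r,c_{G'})$ be an edge of $c_G$, so that $\mathcal T\models G\sqsubseteq\exists r.G'$. By Lemma 2, this edge is inherited from a name that is a conjunct of $G$, or it is $\preceq(s,c_{G''})$ for a conjunct $\exists s.G''$ of $G$. Hence the edges selected for $\mathsf{con}(c_G)$ are equivalent to edges of the latter kind, for distinct conjuncts. By induction on $G$, $\mathsf{con}(c_G)$ has at most as many existential restrictions as $G$. Finally, $c_A$ has at most $|\Sigma|\cdot|\mathsf{sub}(\mathcal T)|$ edges. ∎

Choose a representative $A$ from each class of $\mathcal T$-equivalent concept names in $\Sigma$. Let $\mathcal T'$ consist of:

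- the RIs from Line 1;
- $B\equiv A$ for every other name $B$ in the class of a representative $A$;
- for every representative $A$, the axiom $A\equiv C_A$ if $\mathcal T\models C_A\sqsubseteq A$, and $A\sqsubseteq C_A$ otherwise.

All these entailments can be decided using $\mathcal H$.

**Lemma 12** *The terminology $\mathcal T'$ is logically equivalent to $\mathcal T$. It is acyclic if $\mathcal T$ is.*

The invented names are thus needed only during the dialogue.

**Theorem 13** *Given the signature of an $\mathcal{ELH}$ terminology $\mathcal T$, a learner that uses auxiliary names in equivalence queries can compute in polynomial time a terminology over that signature that is logically equivalent to $\mathcal T$. If $\mathcal T$ is acyclic, so is the output.*

## Limits of Polynomial Time Learnability

In this section the learner knows the whole signature. Call a class of TBoxes *predictable* if it is PAC learnable in polynomial time with entailment queries, using any hypotheses that can be evaluated on a CI in polynomial time. As above, exact learnability in polynomial time with such hypotheses implies predictability.

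A family of efficiently computable functions $f_k:\{0,1\}^n\to\{0,1\}$ is *pseudorandom* if no probabilistic polynomial time oracle algorithm distinguishes $f_k$, for a random key $k$, from a random function with non-negligible advantage. Such families exist if one-way functions do (Goldreich, Goldwasser, and Micali 1986; Håstad et al. 1999). They exist in $\mathrm{NC}^1$ under the decisional Diffie–Hellman assumption (Naor and Reingold 2004).

**Lemma 14** *Let $(f_k)$ be pseudorandom. Let signatures $\Sigma_n$ and CIs $\alpha_x$, for $x\in\{0,1\}^n$, be computable in polynomial time. Suppose each key $k$ has a randomly chosen TBox $\mathcal T_k$ of polynomial size and signature $\Sigma_n$ such that:*

1. *$\mathcal T_k\models\alpha_x$ iff $f_k(x)=1$;*
2. *a fixed polynomial time algorithm, given only $1^n$, a $\Sigma_n$-inclusion $\beta$, and an oracle for $f_k$, decides whether $\mathcal T_k\models\beta$ with error probability at most $\mathrm{poly}(n,|\beta|)\,2^{-n}$ over the choice of $\mathcal T_k$.*

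*Then no class containing all the $\mathcal T_k$ is predictable.*

*Proof.* Given an oracle $f$, run the supposed learner with $\varepsilon=\delta=1/4$, stopping it if it exceeds its time bound. Supply examples $\alpha_x$ for uniform $x$, classified by $f$, and answer queries with the algorithm of Point 2. Then draw a fresh $x$ and accept iff the hypothesis predicts $f(x)$. If there is no hypothesis, predict $0$.

For a random function $f$, the acceptance probability is $1/2+o(1)$. For $f=f_k$, the simulated run is independent of the random choices in $\mathcal T_k$. By a union bound over its queries, it coincides with a true run on $\mathcal T_k$ with probability $1-o(1)$. The acceptance probability is then at least $9/16-o(1)$, contradicting pseudorandomness. ∎

We first show that one CI can evaluate a whole circuit, by acting as a different gate at each level of a concept.

A *literal* is one of $x_i,\neg x_i$ with $1\le i\le n$. A *clause* is a set of literals and gates, read as a disjunction. After pushing negations to the inputs and padding, we can compute $f_k$ by gates $g_1,\dots,g_p$ with output $g_p$. Here $p$ depends only on $n$, and $g_j=P_j\wedge P'_j$ for clauses $P_j,P'_j$ over literals and earlier gates. Append the *checking gates* $g_{p+i}=\{x_i\}\wedge\{\neg x_i\}$ for $1\le i\le n$. Put $q=p+n$ and $P_{\rm out}=\{g_p,\dots,g_q\}$. Below, $P$ ranges over all these clauses, including $P_{\rm out}$, and $j$ ranges over $1,\dots,q$.

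The role names are $a,b,t_1,\dots,t_{q+1}$. The concept names are $O$, $M$, $K_1,\dots,K_q$, $X_0,\dots,X_{q+n+1}$, and $L_\lambda$ for each literal $\lambda$. Assign distinct random *passwords* $\sigma_S\in\{a,b\}^n$ to the clauses and to further symbols $Q,V_1,\dots,V_n$. Write $[S]$ for $\exists\sigma_S.M$, where $\exists\sigma$ abbreviates a chain of existential restrictions. Let
$$\chi_0(P)=[V_1]\sqcap\dots\sqcap[V_n]\sqcap[P],\qquad\chi_j(P)=[Q]\sqcap\exists t_j.\chi_{j-1}(P).$$
The TBox $\mathcal T_k$ consists of the acyclic terminology
$$
\begin{aligned}
X_i&\sqsubseteq\textstyle\mathop{\sqcap}_{r}\exists r.X_{i+1}&&(0\le i\le q+n,\ r\text{ ranging over all role names}),\\
L_\lambda&\sqsubseteq X_0\sqcap[V_i]\sqcap\textstyle\mathop{\sqcap}_{P\ni\lambda}[P]&&(\lambda\in\{x_i,\neg x_i\}),\\
K_i&\sqsubseteq X_0\sqcap[Q]\sqcap\textstyle\mathop{\sqcap}_{j\ne i}\mathop{\sqcap}_{P}\chi_j(P)&&(1\le i\le q),\\
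O&\equiv X_0\sqcap\exists t_{q+1}.\chi_q(P_{\rm out})
\end{aligned}
$$
and the single CI
$$\textstyle\mathop{\sqcap}_j\big(\chi_j(P_j)\sqcap\chi_j(P'_j)\big)\ \sqsubseteq\ \mathop{\sqcap}_j\mathop{\sqcap}_{P\ni g_j}\chi_j(P).\tag{4}$$
The name $K_j$ supplies all premises of (4) except those of gate $g_j$, so at a node labelled $K_j$ the CI evaluates that gate. The trees generated by $X_0$ conceal the intermediate values.

For an assignment $x$, let $C_x^0$ be the conjunction of the $L_\lambda$ with $\lambda$ true under $x$, and let $C_x^j=K_j\sqcap\exists t_j.C_x^{j-1}$. Let $\alpha_x$ be $X_0\sqcap\exists t_{q+1}.C_x^q\sqsubseteq O$.

Call a CI *innocent* if no downward path in either of its concepts spells a password. An innocent query may still mislabel gates or supply different inputs on different branches. The next lemma shows that this reveals nothing beyond values of $f_k$.

**Lemma 15** *A polynomial time algorithm with an oracle for $f_k$, and no knowledge of the circuit or the passwords, decides whether $\mathcal T_k\models\beta$ for all innocent $\beta$. Moreover, $\mathcal T_k\models\alpha_x$ iff $f_k(x)=1$.*

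A fixed $\beta$ has at most $|\beta|$ downward paths of length $n$, and there are polynomially many passwords. So $\beta$ fails to be innocent with probability at most $\mathrm{poly}(n)\,|\beta|\,2^{-n}$, and Lemma 14 applies.

**Theorem 16** *If one-way functions exist, then $\mathcal{EL}$ TBoxes that consist of an acyclic terminology and one further CI are not predictable. In particular, they are not learnable in polynomial time with auxiliary names.*

With inverse roles no further CI is needed. A definition can evaluate a formula hidden behind a password and walk back to read the input. The construction is in the appendix.

**Theorem 17** *If there are pseudorandom functions in $\mathrm{NC}^1$, then acyclic $\mathcal{ELI}$ terminologies are not predictable, even when entailment queries may be arbitrary $\mathcal{ELI}$ CIs.*

## Future Work

Our intermediate hypotheses are general $\mathcal{ELH}$ TBoxes. We do not know whether they can always be terminologies, or whether a terminology with auxiliary names can be recovered efficiently when part of the signature is hidden. They also need not follow from the target, so the expert must be able to give negative counterexamples, which the algorithms of Konev et al. do not require. On the language side, the main open case is that of transitive roles and role chains. They occur in medical ontologies, invalidate Lemma 2(b), and are not covered by Theorem 16. Finally, it would be useful to find natural conditions on general CIs under which a small model as in Lemma 3 still exists.

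## Proofs for: Preliminaries

*Proof of Lemma 1.* Induction on $D$ shows that if $c_G$ satisfies $D$, then $\mathcal T\models G\sqsubseteq D$. A second induction gives the converse for $D\in\mathsf{sub}(\mathcal T)$, with $c_{D'}$ as the witness for $\exists r.D'$. Hence $\mathcal I_{\mathcal T}$ satisfies the CIs of $\mathcal T$, and it satisfies the RIs by definition. Since $c_G$ satisfies $G$, the converse follows for all $D$. ∎

*Proof of Lemma 2.* The 'if' directions are clear. For the others, we add a new element $d$ without incoming edges to a disjoint union of models of $\mathcal T$. We choose its outgoing edges and primitive names, and we put it into a defined name $A$ iff it satisfies all atoms in $\mathsf{at}(A)$. Old elements satisfy the same concepts as before. The element $d$ satisfies a concept $G$ iff it satisfies all of $\mathsf{at}(G)$, so all definitions hold at $d$.

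(a) Suppose that for each $i$, an element $d_i$ of some model satisfies $C_i$ but not $F$. Give $d$ all outgoing edges and primitive names of all the $d_i$. An atom then holds at $d$ iff it holds at some $d_i$. Consequently, every concept true at some $d_i$ is true at $d$. So the axioms $A\sqsubseteq G$ hold at $d$, and the RIs are preserved. The element $d$ satisfies all $C_i$ but not $F$.

(b) Suppose the stated condition fails. Choose an element $e$ that satisfies $C$ in some model. If $F=\exists r.D$ with $s\sqsubseteq_{\mathcal T}r$, choose it so that it falsifies $D$. Otherwise use the one-element model in which everything is true. Give $d$ no primitive names, and an $s'$-edge to $e$ for each $s'$ with $s\sqsubseteq_{\mathcal T}s'$. The result is a model in which $d$ satisfies $\exists s.C$ but not $F$. ∎

## Proofs for: Recovering a Terminology in Polynomial Time

*Proof of Lemma 12.* Since $c_A$ satisfies $C_A$, we have $\mathcal T\models\mathcal T'$. The RIs of $\mathcal T$ belong to $\mathcal T'$.

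*Claim 1.* For every concept $D$:

- (i) if $A$ is a name and $\mathcal T\models A\sqsubseteq D$, then $\mathcal T'\models A\sqsubseteq D$;
- (ii) if $\mathsf{con}(e)$ occurs in the construction and $e$ satisfies $D$, then $\mathcal T'\models\mathsf{con}(e)\sqsubseteq D$.

We use induction on $D$. Names, $\top$, and conjunctions are immediate. Let $D=\exists r.D'$, and suppose $\mathsf{con}(d,\mathcal N)$ occurs in the construction and $d$ satisfies $D$. Take an edge of $d$ that witnesses $D$, and a maximal edge above it. There are two cases.

- It is inherited from some $B\in\mathcal N$. Then $\mathcal T\models B\sqsubseteq D$.
- It is equivalent to a selected edge. Then $\mathcal T'\models\mathsf{con}(d,\mathcal N)\sqsubseteq D$ by (ii) for $D'$.

Applying this to $C_A$, for representatives $A$, proves (i) by a side induction on the number of strict subsumers of $A$. Applying it to $\mathsf{con}(e)$ and using (i) proves (ii).

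The same two cases show that
$$\mathcal T\models A\sqsubseteq\exists r.D'\quad\text{implies}\quad\mathcal T\models C_A\sqsubseteq\exists r.D'.\tag{5}$$

*Claim 2.* If $\mathcal T\models C\sqsubseteq D$, then $\mathcal T'\models C\sqsubseteq D$.

We use induction on the role depth of $C$. It suffices to treat existential restrictions and names $D$.

Let $D=\exists r.D'$. By Lemma 2, some conjunct of $C$ is a name that entails $D$, or has the form $\exists s.C'$ with $s\sqsubseteq_{\mathcal T}r$ and $\mathcal T\models C'\sqsubseteq D'$. Apply Claim 1 or the induction hypothesis.

Let $D=A$, where we may assume that $A$ is a representative. We use a side induction on the number of its strict subsumers. Suppose first that $A\equiv C_A\in\mathcal T'$. We have $\mathcal T\models C\sqsubseteq C_A$, and each conjunct of $C_A$ is an existential restriction or a strict subsumer of $A$. So $\mathcal T'\models C\sqsubseteq C_A$, as required.

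Otherwise $\mathcal T\not\models C_A\sqsubseteq F$ for some $F\in\mathsf{at}(A)$. This atom is not an existential restriction, by (5), and it is not a strict subsumer of $A$. It is therefore a primitive name equivalent to $A$. By Lemma 2, some conjunct of $C$ is a name that entails $F$, and hence $A$. Claim 1 applies.

Claim 2 gives $\mathcal T'\models\mathcal T$.

Finally, suppose $\mathcal T'$ has a cycle. The names at the top level of $C_A$ are strict subsumers of $A$, so the cycle must pass through an existential restriction. Hence $\mathcal T\models A\sqsubseteq\exists r_1\cdots\exists r_j.A$ for some $A$ and $j\ge1$. If $\mathcal T$ is acyclic this is impossible, because unfolding $A$ yields a model of $\mathcal T$ that satisfies $A$ and has no infinite path. ∎

## Proofs for: Limits of Polynomial Time Learnability

*Proof of Lemma 15.* Let $C\sqsubseteq D$ be innocent. Build an interpretation $\mathcal I$ from the tree of $C$ by processing its nodes bottom-up. At each node do the following.

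1. Attach fresh copies of the right-hand sides of the axioms for its names. Unfold each $X_i$ into a full tree, called a *mask*.
2. If the left-hand side of (4) now holds, attach its right-hand side. We say that the node *fires*.
3. Add $O$ if its definition holds.

No $M$ occurs in a mask. Every other new node carries no name except possibly $M$, and has at most one outgoing edge labelled by some $t_j$. No new node carries $X_0$. Hence neither (4) nor the definition of $O$ applies at a new node, and $\mathcal I\models\mathcal T_k$. Every step was forced by $\mathcal T_k$, so $\mathcal T_k\models C\sqsubseteq D$ iff $D$ holds at the root of $\mathcal I$.

Since $D$ is innocent, a root-preserving homomorphism from $D$ to $\mathcal I$ reaches no new $M$-node. A part of $D$ that is sent into an attached tree other than a mask therefore carries no names. Such a tree has depth at most $q+n+1$ and hangs from a node satisfying $X_0$, so this part can be sent into the mask instead. It thus suffices to evaluate $D$ on the nodes of $C$ and the masks. This takes polynomial time, with one element representing each $X_i$, once we know where $O$ was added.

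Fix a node $v$ of $C$ that does not carry $O$ originally. It satisfies $X_0$ iff it carries $X_0$, some $L_\lambda$, or some $K_i$. Assign *levels* to nodes of $C$ below $v$ as follows.

- The $t_{q+1}$-children of $v$ that carry some $K_i$ have level $q$.
- For $j>1$, the $t_j$-children of level-$j$ nodes have level $j-1$ if they carry some $K_i$.
- The $t_1$-children of level-1 nodes have level $0$ if they carry $L_{x_i}$ or $L_{\neg x_i}$ for every $i$.

The passwords are distinct and of equal length, and $C$ is innocent. So $[S]$ holds exactly where a path for $S$ was attached. In particular, a node of $C$ satisfies $[Q]$ iff it carries some $K_i$, since firing requires $[Q]$. Likewise, a copy of $\chi_j(P)$ does not witness $\chi_{j'}(P')$ unless $j'=j$ and $P'=P$. It follows that $O$ is added at $v$ iff $v$ satisfies $X_0$ and
$$\text{some node of level $q$ satisfies }\chi_q(P_{\rm out}).\tag{6}$$

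For a node $w$ with a level, let $\mathsf{lit}(w)$ be the set of literals carried by the level-0 nodes at or below $w$. Note that $\chi_j(P)$ at a node of level $j<q$ implies $\chi_{j+1}(P)$ at its parent. We decide (6) by cases.

*Case 1: a node of level $j\ge1$ carries $K_i$ with $i\ne j$.* That node satisfies $\chi_j(P_{\rm out})$, so (6) holds.

Assume from now on that Case 1 fails. A node of level $j\ge1$ then carries $K_j$ and no other $K_i$. It fires iff each of $\chi_{j-1}(P_j)$ and $\chi_{j-1}(P'_j)$ holds at one of its children of level $j-1$. By induction on $j\ge 0$, a node $w$ of level $j$ satisfies $\chi_j(P)$ iff $P$ contains a literal from $\mathsf{lit}(w)$, or a gate $g_i$ such that a node of level $i$ at or below $w$ fires. In particular:

- (6) holds iff some node of level at least $p$ fires;
- for $1\le i\le n$, a node $w$ of level $p+i$ fires iff $x_i,\neg x_i\in\mathsf{lit}(w)$.

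*Case 2: for some $i$, a node $w$ of level $p+i$ has $x_i,\neg x_i\in\mathsf{lit}(w)$.* Then (6) holds.

*Case 3: neither case applies.* No node of level above $p$ fires. A node $w$ of level at most $p$ has an ancestor at every level $p+i$, so $\mathsf{lit}(w)$ is consistent. It is therefore either empty or a full assignment shared by all level-0 nodes at or below $w$.

By induction on $j\le p$, a node $w$ of level $j\ge1$ fires iff $\mathsf{lit}(w)$ is an assignment that makes $g_j$ true. Indeed, if $\mathsf{lit}(w)$ is empty, then no node with a level below $w$ fires, and no clause is satisfied. Otherwise, only true gates fire below $w$, and every true gate $g_i$ with $i<j$ fires on a path from $w$ to a level-0 node. Hence (6) holds iff $f_k(x)=1$ for the assignment $x$ of some level-0 node.

The cases can be read off $C$, and Case 3 needs at most $|C|$ oracle calls. This gives the algorithm. The CI $\alpha_x$ is innocent and its root falls under Case 3, so it is entailed iff $f_k(x)=1$. ∎

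*Proof of Theorem 17.* Write $f_k$ as a formula of logarithmic depth in negation normal form, and treat the literals as independent inputs. Let
$$\varphi=\bigvee_i(x_i\wedge\neg x_i)\ \vee\ \Big(f_k\wedge\bigwedge_i(x_i\vee\neg x_i)\Big).$$
This monotone formula is true on inconsistent sets of literals, false on consistent incomplete sets, and equal to $f_k$ on assignments. One oracle call thus evaluates it on any set. By duplicating subformulas, write $\varphi$ as a complete binary tree of depth $d=O(\log n)$ with a single connective on each level.

Choose $\sigma\in\{a,b\}^n$ at random, and let $t$ be a third role name. Let $\pi$ be the word $\sigma t^d$ reversed, with all roles inverted. For literals $\lambda$ and subformulas $\psi_1\circ\psi_2$, where $\circ$ is $\wedge$ or $\vee$, define
$$S_\lambda=\textstyle\mathop{\sqcap}_{\lambda'\ne\lambda}\exists\pi.L_{\lambda'},\qquad S_{\psi_1\circ\psi_2}=\exists t.(Y_1\sqcap S_{\psi_1})\sqcap\exists t.(Y_2\sqcap S_{\psi_2}).$$
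Let $R_0=\mathop{\sqcap}_\lambda\exists\pi.L_\lambda$. If the connective at height $j+1$ is $\wedge$, let $R_{j+1}=\exists t.(Y_1\sqcap R_j)\sqcap\exists t.(Y_2\sqcap R_j)$. If it is $\vee$, let $R_{j+1}=\exists t.R_j$. The TBox $\mathcal T_k$ is the acyclic terminology
$$
\begin{aligned}
X_i&\sqsubseteq\exists a.X_{i+1}\sqcap\exists b.X_{i+1}\qquad(0\le i<n),\\
B&\sqsubseteq X_0\sqcap\exists\sigma.(M\sqcap S_\varphi),\\
O&\equiv B\sqcap\exists\sigma.(M\sqcap R_d),
\end{aligned}
$$
which has polynomial size. Let $\alpha_x$ be $B\sqcap C_x^0\sqsubseteq O$.

Now call $C\sqsubseteq D$ innocent if no path between two nodes of $C$, or of $D$, has a label that reduces to $\sigma$ by cancelling factors $rr^-$ and $r^-r$. A fixed CI $\beta$ fails to be innocent with probability at most $|\beta|^22^{-n}$.

Given an innocent CI, attach to the nodes of $C$ the unfolded right-hand sides of the axioms for their names, and then add $O$ where its definition holds. No new node carries $B$. As before, the result is a model of $\mathcal T_k$, and the CI is entailed iff $D$ holds at its root.

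Let $v$ be a node of $C$ that carries $B$ but not $O$. All predecessors of nodes of $C$ lie in $C$, and each new $M$-node has a unique incoming path of length $n$. By innocence, the only $\sigma$-path from $v$ to an $M$-node is the attached one, which leads to a copy of $S_\varphi$.

In this copy, consider the node for a leaf $\lambda$ of $\varphi$. Its $\pi$-paths lead back to $v$ and to new nodes labelled $L_{\lambda'}$, one for each $\lambda'\ne\lambda$. So it satisfies $R_0$ iff $v$ carries $L_\lambda$. By induction, the node for a subformula of height $j$ satisfies $R_j$ iff that subformula is true on the literals carried by $v$. Thus $O$ is added at $v$ iff $\varphi$ is true on these literals. This proves Point 1 of Lemma 14 and shows that all $O$-labels can be computed with the oracle.

Finally, a root-preserving homomorphism from $D$ cannot reach a new $M$-node. If it did, some path in $D$ would map to a walk from the point of attachment to that node, and the label of such a walk reduces to $\sigma$. So apart from the nodes of $C$ and the masks, the homomorphism uses only unlabelled inner nodes of $\sigma$-paths. These can be replaced by mask nodes. Hence $D$ can be evaluated without knowing $\sigma$ or $\varphi$, which proves Point 2. ∎
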